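# A SHORT PROOF OF LOCAL CUBIC CONVERGENCE FOR THE SIMPSON VARIANTS OF NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Noor and Waseem that the closed and open Simpson variants of Newton's method converge locally with order at least three. We assume that the Jacobian is nonsingular at the root and that the function is three times differentiable there, or satisfies a weaker condition on its Jacobian. The predictor and the corrector are two values of the same map, and one estimate for this map, used twice, proves the theorem for both methods.

*AMS Mathematics Subject Classification:* 65H10, 65J15.

*Key words and phrases:* Nonlinear systems, Newton's method, quadrature formulas, local convergence, cubic convergence.

## 1. Introduction

Let $D\subseteq\mathbb R^n$ be open, let $F:D\to\mathbb R^n$, and let $\alpha\in D$ be a solution of

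$$F(X)=0 \tag{1}$$

at which the Jacobian is nonsingular. Newton's method for (1) can be accelerated by replacing the Jacobian with an average of Jacobians along the Newton step. The idea appears in Traub [12], Weerakoon and Fernando [13] and Homeier [7]. Frontini and Sormani [3] obtained order three for systems from any quadrature formula of degree at least one, and Babajee and Dauhoo [1] gave a point of attraction theorem for that family. Cordero and Torregrosa [2] studied the closed and open Simpson formulas, and obtained order three under a vanishing condition on second derivatives. Noor and Waseem [10, Theorems 3.2 and 3.3] showed that this condition is unnecessary. George et al. [4] and Kunnarath et al. [8] later treated the two methods in separate papers, with assumptions on the first two derivatives only.

There are two proofs in [10]. The first differentiates the iteration function twice, using two lemmas on the derivatives of the Newton map. The second, whose technique is credited there in part to [3], expands $F$, the Newton correction and the Jacobians at the nodes through third derivatives. Grau-Sánchez, Grau and Díaz-Barrero [6] give shorter power series proofs for related methods. These expand $F$, $F'$, the Newton error and the inverse of the averaged Jacobian.

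The proof in section 3 uses only the first-order expansion of $F'$ at the root. It does not differentiate an iteration function, expand an inverse or invoke a quadrature error formula. It also needs no separate analysis of Newton's method, because the Newton step is a special case of the corrector step. One inequality gives the existence of the iterates, their convergence and their order, for both formulas at once.

The theorem is known, and our contribution is this proof. Its tools, the integral mean value formula and the perturbation lemma for inverses, are standard [11]. The principle that a correction gains one order is familiar from predictor–corrector methods, and Graça and Lima [5] develop it for scalar Newton–Cotes iterations by repeated differentiation. The closest argument we know is that of Liang and Liu [9, §S3.1.1]. They use a bilinear bound twice for a midpoint correction, in a setting where the midpoint formula is exact. Our account of [1, 3, 4, 8] rests on their abstracts and on [10], not on their full texts.

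## 2. Iterative methods

Newton's method and its two variants come from approximating the integral in

$$F(y)-F(x)=\int_0^1F'\big((1-t)x+ty\big)\,(y-x)\,dt. \tag{2}$$

**Algorithm 2.1** (Newton). Starting from $X_0$, set $X_{k+1}=\lambda_k$, where

$$\lambda_k=X_k-F'(X_k)^{-1}F(X_k).$$

The variants use $\lambda_k$ as a predictor.

**Algorithm 2.2** (closed Simpson formula [2]). Starting from $X_0$, set

$$X_{k+1}=X_k-6\Big[F'(X_k)+4F'\Big(\frac{X_k+\lambda_k}{2}\Big)+F'(\lambda_k)\Big]^{-1}F(X_k).$$

**Algorithm 2.3** (open Simpson formula [2]). Starting from $X_0$, set

$$X_{k+1}=X_k-3\Big[2F'\Big(\frac{3X_k+\lambda_k}{4}\Big)-F'\Big(\frac{X_k+\lambda_k}{2}\Big)+2F'\Big(\frac{X_k+3\lambda_k}{4}\Big)\Big]^{-1}F(X_k).$$

To treat them together, put

$$A(x,y)=\sum_{j=1}^3w_jF'\big((1-t_j)x+t_jy\big),\qquad \Phi(x,y)=x-A(x,y)^{-1}F(x).$$

For Algorithm 2.2 take $t=(0,\frac12,1)$ and $w=(\frac16,\frac23,\frac16)$. For Algorithm 2.3 take $t=(\frac14,\frac12,\frac34)$ and $w=(\frac23,-\frac13,\frac23)$. In both cases

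$$\sum w_j=1,\qquad \sum w_jt_j=\tfrac12,\qquad \sum|w_j|\le\tfrac53. \tag{3}$$

Since $A(x,x)=F'(x)$, each of the two algorithms reads

$$\lambda_k=\Phi(X_k,X_k),\qquad X_{k+1}=\Phi(X_k,\lambda_k). \tag{4}$$

## 3. Convergence analysis

Fix any norm on $\mathbb R^n$ and give matrices the induced norm. We assume that, for some linear map $B:\mathbb R^n\to\mathbb R^{n\times n}$,

$$F'(\alpha+z)=F'(\alpha)+B(z)+O(\|z\|^2)\qquad(z\to0). \tag{5}$$

By Taylor's theorem, (5) holds with $B=F''(\alpha)$ if $F$ is three times differentiable at $\alpha$. It also holds if $F''$ is Lipschitz continuous near $\alpha$.

**Theorem 3.1.** *Let $F$ be continuously differentiable near $\alpha$ and satisfy (5), with $F(\alpha)=0$ and $F'(\alpha)$ nonsingular. Then there are constants $\delta>0$ and $C$ such that, whenever $\|X_0-\alpha\|\le\delta$, the iterates of Algorithms 2.2 and 2.3 are well defined, converge to $\alpha$, and satisfy*

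$$\|X_{k+1}-\alpha\|\le C\,\|X_k-\alpha\|^3,\qquad k=0,1,2,\dots$$

*Proof.* The algorithms commute with translations and are unchanged when $F$ is multiplied by $F'(\alpha)^{-1}$. So we may take $\alpha=0$ and $F'(0)=I$. By (5), on some ball $\|z\|\le\delta$ where $F$ is $C^1$,

$$F'(z)=I+B(z)+R(z),\qquad \|B(z)\|\le b\|z\|,\qquad \|R(z)\|\le M\|z\|^2. \tag{6}$$

Decrease $\delta$ so that $b\delta+4M\delta^2\le\frac12$.

Let $\|y\|\le\|x\|=r\le\delta$, and write $A=A(x,y)$. The nodes lie between $x$ and $y$, so they have norm at most $r$. Insert (6) into the sum defining $A$ and into $F(x)=\int_0^1F'(tx)x\,dt$. By (3) and the linearity of $B$,

$$\big\|A-I-\tfrac12B(x+y)\big\|\le\tfrac53Mr^2,\qquad \big\|F(x)-x-\tfrac12B(x)x\big\|\le\tfrac13Mr^3.$$

The first bound gives $\|A-I\|\le\frac12$, so $A$ is invertible and $\|A^{-1}\|\le2$. The two together give $\|Ax-F(x)-\frac12B(y)x\|\le2Mr^3$. Since $\Phi(x,y)=A^{-1}(Ax-F(x))$, we obtain

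$$\boxed{\ \|\Phi(x,y)\|\le br\|y\|+4Mr^3\le\tfrac12r.\ } \tag{7}$$

Taking $y=x$ in (7) shows that $\lambda=\Phi(x,x)$ satisfies $\|\lambda\|\le br^2+4Mr^3\le\frac12r$. We may therefore take $y=\lambda$. This gives $\|\Phi(x,\lambda)\|\le\frac12r$ and, because $br\le\frac12$,

$$\|\Phi(x,\lambda)\|\le br\,(br^2+4Mr^3)+4Mr^3\le(b^2+6M)\,r^3.$$

By (4), each step is thus well defined, at least halves the error, and satisfies the cubic bound with $C=b^2+6M$. □

**Remark 3.1.** Theorem 3.1 contains Theorems 3.2 and 3.3 of [10]. Both proofs there use third derivatives and the inverse of the Jacobian, although the statement of Theorem 3.3 leaves the order of differentiability and the nonsingularity implicit. Examples 4.2 and 4.3 show that nonsingularity cannot be dropped and that two continuous derivatives are not enough.

**Remark 3.2.** The proof holds word for word in Banach spaces, provided that $B$ is bounded and $F'(\alpha)$ has a bounded inverse. With other constants, it holds for every formula with finitely many nodes in $[0,1]$ that satisfies the two equalities in (3).

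Two supplements to the theorem appear in [10]: the error equation [10, (48)], and a fifth-order claim stated without proof in [10, Remark 4.1]. Neither is needed above, but both follow from the decomposition (6).

**Proposition 3.2.** *In the setting of Theorem 3.1, let $e_k=X_k-\alpha$ and $Q=F'(\alpha)^{-1}F''(\alpha)$. The following hold for both algorithms.*

*(i) If $F$ is $C^4$ near $\alpha$, then $e_{k+1}=\frac14Q\big(Q(e_k,e_k),e_k\big)+O(\|e_k\|^4)$.*

*(ii) If $F$ is $C^5$ near $\alpha$ and $F''(\alpha)=0$, then $e_{k+1}=O(\|e_k\|^5)$.*

*Proof.* Keep the normalization and notation of the previous proof, so that $B(u)v=Q(u,v)$. Let $F$ be $C^{p+1}$, with $p=3$ or $p=4$. By (3) and (6),

$$A(x,\lambda)\Phi(x,\lambda)=\tfrac12B(\lambda)x+\Big[\sum_j w_jR\big((1-t_j)x+t_j\lambda\big)-\int_0^1R\big((1-t)x\big)\,dt\Big]x.$$

Since $R'(z)=O(\|z\|)$, deleting the terms $t_j\lambda$ changes the bracket by $O(r\|\lambda\|)$. What remains of the bracket is $O(r^p)$. Indeed, $t\mapsto R((1-t)x)$ is uniformly within $O(r^p)$ of a polynomial of degree at most $p-1\le3$, and both formulas are exact for cubics. Hence

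$$A(x,\lambda)\Phi(x,\lambda)=\tfrac12B(\lambda)x+O\big(r^2\|\lambda\|+r^{p+1}\big). \tag{8}$$

The previous proof also gives $F'(x)\lambda=\frac12B(x)x+O(r^3)$, and both $F'(x)^{-1}$ and $A(x,\lambda)^{-1}$ equal $I+O(r)$. Thus $\lambda=\frac12B(x)x+O(r^3)$. Substituting this in (8) with $p=3$ gives (i). If $B=0$, then $\lambda=O(r^3)$, and (8) with $p=4$ gives (ii). □

## 4. Examples

The following scalar examples show the limits of Theorem 3.1. In each of them $\alpha=0$, and the conclusion applies to both algorithms.

**Example 4.1.** Let $F(x)=x+x^2$. Then $A(x,y)=1+x+y$ and $\Phi(x,y)=xy/(1+x+y)$, so

$$\lambda_k=\frac{X_k^2}{1+2X_k},\qquad X_{k+1}=\frac{X_k^3}{1+3X_k+3X_k^2}.$$

The order is exactly three.

**Example 4.2.** Let $F(x)=x^2$, so that $F'(0)=0$. For $X_k\ne0$ we get $\lambda_k=X_k/2$ and $X_{k+1}=X_k/3$. The convergence is only linear.

**Example 4.3.** Let $F(x)=x+x|x|^{3/2}$. This function is $C^2$ and $F'(0)=1$, but (5) fails. Here $\lambda=O(|x|^{5/2})$ and $F'$ is Lipschitz continuous near $0$, so

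$$A(x,\lambda)=1+\tfrac52q|x|^{3/2}+O(|x|^{5/2}),\qquad q=\sum_j w_j(1-t_j)^{3/2}.$$

Consequently

$$\Phi(x,\lambda)=\big(\tfrac52q-1+o(1)\big)\,x|x|^{3/2}.$$

The closed formula has $q=(1+\sqrt2)/6$, and the open formula has $q=(1-\sqrt2+3\sqrt3)/12$. Neither value is $2/5$, so the order is exactly $5/2$.

## 5. Conclusion

Under condition (5), both Simpson variants converge locally with order at least three to a root with nonsingular Jacobian. The proof consists of the single estimate (7), applied first to the predictor and then to the corrector.
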